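# The Sharp Mixing Condition for Simultaneous Inference in Linear Models: Moments, Leverage and Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bootstrap confidence regions for many linear combinations of regression parameters rest on a mixing condition: the largest weight $\delta$ that a standardized least squares estimator puts on a single error must be small. We determine how small. Suppose the design is fixed with leverages at most a constant $h$, the errors are i.i.d. with a bounded standardized moment of order $m>2$, and there are $k\le n^A$ estimable combinations for a fixed $A\ge1$. Put $q=m\lceil 1/(2h)\rceil$. Regions of the width that is correct under normal errors can be centered to have asymptotically correct coverage, uniformly over this class, if and only if $\delta=o(n^{-1/q}\log^{-1/2}n)$. For regions centered at least squares, the same holds with $m$ in place of $q$. When $h<1$, a bootstrap algorithm attains the threshold without knowing the error variance. For $\delta\ge\sqrt{2/n}$, we also show that the minimax standardized error over the class has order $\sqrt{\log 2k}+\delta\min(n,k/\delta^2)^{1/q}$. The upper bounds use a nonlinear estimator built from least squares fits with a bounded number of rows deleted.

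## 1 Introduction

Consider the linear model $y=X\beta+\epsilon$ with a fixed $n\times p$ design and i.i.d. errors that have $m$ finite moments. A basic task is to cover $k$ linear combinations of the parameters simultaneously when $p$ and $k$ grow with $n$. Shao and Deng [2] estimated the identifiable part of $\beta$ by thresholded ridge regression. Zhang and Politis [1] debiased that estimator, bounded its simultaneous error by $k^{1/m}$ over the smallest positive singular value of $X$, and justified a Gaussian bootstrap for it.

The stochastic part of each standardized estimator in [1] is a weighted sum of the errors. Write $\delta$ for the largest weight. Even with known variance, lemma 3 of [1] requires
$$\delta=o(n^{-1/3}\log^{-3/2}n)\qquad\text{or}\qquad k\delta=o(\log^{-9/2}n).\tag{1}$$
The authors interpret their conditions as a tradeoff between the number of combinations and the mixing of the errors. We ask how much of this tradeoff is necessary.

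General central limit theorems give part of the answer. Chernozhukov, Chetverikov and Kato [3, 4] developed Gaussian approximation for maxima. Zhang and Wu [5] and Kock and Preinerstorfer [6] showed that finitely many moments restrict the dimension polynomially. Sharp bounds for general independent vectors were recently obtained in [7, 8]. For $k=n$ and unrestricted covariance, corollary 1.3 of [8] gives the sufficient condition $\delta=o(n^{-1/m}\log^{-3/2+1/m}n)$.

Robust methods give another part. Resende [9] removed the polynomial restriction for means of i.i.d. vectors by trimming. Chen and Zhou [10] and Xie, Gao and Lafferty [11] studied robust regression inference with random designs and $p$ small relative to $n$. For a fixed design, He, Jurečková, Koenker and Portnoy [12] related the far tail of an estimator to its breakdown point, and Mizera and Müller [13] found M-estimators with the highest breakdown point.

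These results leave three questions.

1. *What is the exact condition for linear estimators?* Weighted sums of scalar i.i.d. errors are a special class, so bounds that are sharp for general vectors need not be sharp here.
2. *Can a nonlinear estimator do better?* The errors are not observed, so they cannot be trimmed directly. Breakdown arguments do not settle the matter either, because the number of large errors can be a power of $n$ while a bounded number suffices for breakdown.
3. *Where does every estimator fail?* Failure of a central limit theorem rules out only one statistic.

In this paper we answer these questions for designs with leverages at most a constant $h$. Let
$$\kappa=\lceil 1/(2h)\rceil,\qquad q=m\kappa,\tag{2}$$
and let $\delta$ refer to the least squares weights. Over all problems with at most $n^A$ combinations, $A\geq 1$, regions of Gaussian width are attainable exactly when
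$$\delta=o(n^{-1/q}\log^{-1/2}n).\tag{3}$$
Least squares attains them exactly when (3) holds with $m$ in place of $q$. Low leverage therefore multiplies the effective number of moments by $\kappa$, and least squares does not receive this gain. For example, if $m=5$ and $h=0.1$, the exponent $1/3$ in (1) becomes $1/5$ for least squares and $1/25$ for the best estimator. We also find the minimax error, up to constants, as a function of $n$, $k$ and $\delta\ge\sqrt{2/n}$. All lower bounds are over the moment class, so the least favorable error law may depend on $n$.

The multiplication of a tail exponent by a breakdown number appears in [12], for a fixed design and a deviation tending to infinity. Our bounds have to hold uniformly over designs of any size and down to deviations of order $\log^{-1/2}n$. We obtain them by showing that large errors are harmful only when $\kappa$ of them fall close together in a graph of bounded degree.

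Section 2 gives the assumptions and the estimator, and section 3 gives the lemmas. Section 4 contains the convergence rate and the Gaussian approximation, section 5 the bootstrap, and section 6 the lower bounds. Section 7 concludes. The longer proofs are in the appendix.

## 2 Preliminaries

Let $X$ have rank $r$, smallest positive singular value $\lambda_r$, Moore–Penrose inverse $X^+$ and hat matrix $H=XX^+$. The leverages are the entries $H_{ll}$. As in [1, 2], the identifiable parameter is $\theta=X^+X\beta$. The target is $\gamma=M\theta$ for a known matrix $M$ with at most $k$ rows.

Write row $i$ of $MX^+$ as $\tau_iw_i^T$, with $\tau_i\ge0$ and $\|w_i\|_2=1$. If $\tau_i=0$, then $\gamma_i=0$ is known and we discard the row. The least squares estimator of $\gamma_i$ is $\tau_iw_i^Ty$, and its error is $\tau_iw_i^T\epsilon$. Up to normalization, the $w_i$ are the weights in assumption 7 of [1] when the ridge parameter is zero and the unselected columns of $M$ are set to zero. For $Z\sim N(0,I_n)$, define
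$$G(x)=\mathrm{Prob}\Big(\max_i|w_i^TZ|\le x\Big),$$
and let $c_{1-\alpha}$ be the $1-\alpha$ quantile of $G$.

**Assumptions**

1) The errors are i.i.d. with mean 0, variance $\sigma^2>0$ and $E|\epsilon_1|^m\le B\sigma^m$. Here $m>2$, and $B$ exceeds the $m$th absolute moment of the standard normal law.

2) For an integer $\kappa\ge1$ and a constant $0<c_0\le1$, the operator norm satisfies $\|H_{SS}\|\le1-c_0$ for every set $S$ of at most $2\kappa-2$ rows.

3) $k\le n^A$ for a constant $A\ge1$, and $\max_{i,l}|w_{il}|\le\delta\le1$.

Note that $\delta\ge n^{-1/2}$. We put
$$q=m\kappa,\qquad N=\min(n,k/\delta^2),\qquad \Delta=\delta N^{1/q}.\tag{4}$$
The letters $c,C$ denote positive constants depending only on the constants in the assumptions and in the statement concerned. Limits are taken along arbitrary sequences of models with those constants fixed, so they are uniform over the class.

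**Remark 1.** Assumption 2) is void when $\kappa=1$. If all leverages are at most $h\le 1$, then $\|H_{SS}\|\le\operatorname{tr}H_{SS}\le h|S|$. The assumption then holds with $\kappa$ as in (2) and $c_0=1-(2\kappa-2)h$.

We now define the estimator. Set
$$K=\Big\lceil\frac{2(qA+1)}{m-2}\Big\rceil,\qquad \zeta=\frac{c_0}{4K}.\tag{5}$$
Join two distinct rows $l,l'$ by an edge if $|H_{ll'}|>\zeta$. Since $\sum_{l'}H_{ll'}^2=H_{ll}\le1$, this graph has degree at most $\zeta^{-2}$. Call a set $S$ of rows *admissible* if $|S|\le K$ and every connected set of $2\kappa-1$ vertices contains at most $\kappa-1$ elements of $S$. The empty set is admissible.

For a union $U$ of two admissible sets, define
$$z_i^U=(I-H_{UU})^{-1}w_{i,U},\qquad w_i^U=w_i-(I-H)_{\cdot U}\,z_i^U,\qquad \widehat\gamma_i^U=\tau_i(w_i^U)^Ty.\tag{6}$$
The inverse exists by lemma 1 below. This is the usual formula for least squares with the rows in $U$ deleted [14]. We need two properties, both immediate from (6): $w_i^U$ vanishes on $U$, and $\widehat\gamma_i^U-\gamma_i=\tau_i(w_i^U)^T\epsilon$. The *deletion estimator* is
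$$\widehat\gamma_i=\min_{S\text{ admissible}}\ \max_{S'\text{ admissible}}\ \widehat\gamma_i^{S\cup S'}.\tag{7}$$

**Remark 2.** When $\kappa=1$, only the empty set is admissible and (7) is least squares. For a location model with $2\kappa-1$ observations, (7) is the sample median. It uses no scale parameter and needs $O(n^{2K})$ deleted fits. Min–max constructions are familiar in robust estimation; see Lecué and Lerasle [15].

## 3 Some useful lemmas

The first two lemmas are deterministic. They show that the deletions in (7) are stable, and that one vector controls the effect of all of them.

**Lemma 1.** *Suppose assumption 2) holds. If $U$ is a union of two admissible sets, then $\|H_{UU}\|\le1-c_0/2$.*

*Proof.* If $U$ contained a connected set of $2\kappa-1$ vertices, one of the two admissible sets would contain $\kappa$ of them. Hence each component of the graph induced on $U$ has at most $2\kappa-2$ vertices. The corresponding block diagonal part of $H_{UU}$ has norm at most $1-c_0$. The remaining entries are bounded by $\zeta$, so they form a matrix of norm at most $2K\zeta=c_0/2$. ∎

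**Lemma 2.** *Suppose assumptions 2) and 3) hold. There are positive numbers $\pi_{il}$ such that*
$$|w_{il}|\le\pi_{il}\le2\delta,\qquad \sum_l\pi_{il}^2\le4,\qquad |H_{ll'}|\pi_{il'}\le2\pi_{il}.\tag{8}$$
*For every union $U$ of two admissible sets, $|z_{il}^U|\le C\pi_{il}$ for $l\in U$, and $|w_{il}^U|\le C\pi_{il}$ for all $l$.*

*Proof.* Drop the index $i$. The symmetric matrix $D=(H_{ll'}^2/2)$ is nonnegative, with row sums at most $1/2$. Let $v_l=w_l^2+1/n\le2\delta^2$ and
$$\pi_l^2=\sum_{j\ge0}(D^jv)_l.$$
The first two claims in (8) follow by summing geometric series. The third follows from $\pi_l^2=v_l+\sum_{l'}D_{ll'}\pi_{l'}^2$.

The numbers $z_l^U/\pi_l$ solve a linear system with matrix $(\mathbf 1_{l=l'}-H_{ll'}\pi_{l'}/\pi_l)_{l,l'\in U}$ and right side $(w_l/\pi_l)_{l\in U}$. All these entries are bounded by 2. The determinant equals $\det(I-H_{UU})$, which is at least $(c_0/2)^{2K}$ by lemma 1. Cramer's rule gives $|z_l^U|/\pi_l\le(2K)!\,(4/c_0)^{2K}$.

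Finally, $w_l^U=w_l+\sum_{l'\in U}H_{ll'}z_{l'}^U$ for $l\notin U$, and (8) bounds this by $C\pi_l$. ∎

The next lemma is the main step. It approximates the deletion estimator by a sum of bounded independent terms. The exponent $q$ in (9) is the source of the gain over least squares.

**Lemma 3.** *Suppose assumptions 1) to 3) hold with $\sigma=1$. Let $0<s\le t$, and suppose $\mu=\delta^{m-2}s^{-m}\le1$. Define*
$$e_{il}=\epsilon_l\mathbf 1\{\pi_{il}|\epsilon_l|\le s\},\qquad \xi_i=\sum_lw_{il}(e_{il}-Ee_{il}).$$
*Then*
$$\mathrm{Prob}\Big(\max_i\Big|\frac{\widehat\gamma_i-\gamma_i}{\tau_i}-\xi_i\Big|>Ct\Big)\le C\Big(\frac\Delta t\Big)^q+Ck\mu^K.\tag{9}$$

The last lemma collects published results. Part 1 is Nazarov's inequality (lemma A.1 of [4]). Part 2 combines proposition 2.1 of [4] with lemma 3.1 of [3]. Each is applied to the coordinates together with their negatives.

**Lemma 4.** *Let $Y$ be a centered normal vector in $\mathbb R^k$ with unit variances.*

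1. *For all $x$ and $u>0$, $\mathrm{Prob}(x<\|Y\|_\infty\le x+u)\le Cu\sqrt{\log2k}$.*
2. *Let $\xi$ be a sum of $n\ge4$ independent centered vectors with entries bounded by $b$. Suppose its coordinates have variances in $[1/2,1]$, and its covariance matrix is entrywise within $v\in(0,1]$ of that of $Y$. Then*
$$\sup_x\big|\mathrm{Prob}(\|\xi\|_\infty\le x)-\mathrm{Prob}(\|Y\|_\infty\le x)\big|\le C\{b^2\log^7(2kn)\}^{1/6}+Cv^{1/3}\log^{2/3}(4k/v).$$

## 4 Convergence rate and Gaussian approximation for the deletion estimator

**Theorem 1.** *Suppose assumptions 1) to 3) hold. For every $0<\alpha<1$ there is a constant $C$ such that*
$$\mathrm{Prob}\Big(\max_i\frac{|\widehat\gamma_i-\gamma_i|}{\sigma\tau_i}>C\big(\sqrt{\log2k}+\Delta\big)\Big)\le\alpha.$$

Taking $\delta=1$ gives a bound with no mixing condition.

**Corollary 1.** *Suppose assumptions 1) and 2) hold, $k\le n^A$, and the rows of $M$ have Euclidean norm at most 1. Then*
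$$\max_i|\widehat\gamma_i-\gamma_i|=O_p\big(\sigma\min(n,k)^{1/q}/\lambda_r\big).\tag{10}$$
*In particular, let $p\le n^A$ and let $\widehat\theta$ be the estimator for $M=I_p$. Suppose each $|\theta_j|$ is at most $c_bb_n$ or at least $b_n/c_b$, where $0<c_b<1$ is fixed and $\sigma\min(n,p)^{1/q}/\lambda_r=o(b_n)$. Then $\{j:|\widehat\theta_j|>b_n\}=\{j:|\theta_j|>b_n\}$ with probability tending to 1.*

*Proof.* Use $\tau_i\le1/\lambda_r$ and $\sqrt{\log2k}\le C\min(n,k)^{1/q}$. For $M=I_p$, (10) gives $\|\widehat\theta-\theta\|_\infty=o_p(b_n)$. ∎

Thus the factors $k^{1/m}$ and $p^{1/m}$ behind theorem 1 of [1] become $\min(n,k)^{1/q}$ and $\min(n,p)^{1/q}$.

When $\Delta$ is small, the maximal error has the same limiting behavior as that of least squares under normal errors.

**Theorem 2.** *Suppose assumptions 1) to 3) hold, $\delta\le n^{-a}$ for a fixed $a>0$, and*
$$\Delta\sqrt{\log2k}\to0.\tag{11}$$
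*Then*
$$\sup_{x\ge0}\Big|\mathrm{Prob}\Big(\max_i\frac{|\widehat\gamma_i-\gamma_i|}{\sigma\tau_i}\le x\Big)-G(x)\Big|\to0.$$

**Remark 3.** Condition (11) holds if $\delta=o(n^{-1/q}\log^{-1/2}n)$, or if $k\delta^{q-2}=o(\log^{-q/2}2k)$. These replace the two conditions in (1). With $X=I_n$ and $\kappa=1$, theorem 2 concerns arbitrary weighted sums with unit weight vectors. For $k=n$, it then weakens the condition obtained from [8] by a factor $\log^{1-1/m}n$.

## 5 Bootstrap inference algorithm

The function $G$ depends only on $X$ and $M$, so its quantiles can be simulated without recomputing (7).

**Algorithm 1**

**Input:** $X$, $y$, $M$, a variance estimator $\widehat\sigma^2$, and a level $1-\alpha$.

1. Compute $\tau_i$, $w_i$ and the estimators $\widehat\gamma_i$ in (7).
2. Draw $\epsilon^*\sim N(0,\widehat\sigma^2I_n)$ and record $\max_i|w_i^T\epsilon^*|$.
3. Repeat step 2, and let $c^*_{1-\alpha}$ be the $1-\alpha$ quantile of the recorded values.
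4. Report the region $\{\gamma:\max_i|\widehat\gamma_i-\gamma_i|/\tau_i\le c^*_{1-\alpha}\}$.

As in [1], we analyze the limit of infinitely many replicates, in which $c^*_{1-\alpha}=\widehat\sigma c_{1-\alpha}$.

**Theorem 3.** *Suppose the conditions of theorem 2 hold and $\widehat\sigma/\sigma=1+o_p(1/\log2k)$. Then the coverage probability of algorithm 1 tends to $1-\alpha$. If $n-r\ge cn$, the estimator $\widehat\sigma^2=y^T(I-H)y/(n-r)$ has the required accuracy.*

Since $r=\operatorname{tr}H$, the last condition holds whenever the leverages are at most a constant $h<1$.

## 6 Lower bounds for arbitrary estimators

In this section $0<h\le1$ is fixed, and $\kappa,q$ are given by (2). An estimator $\widetilde\gamma$ may be any function of the data, and it may use knowledge of the error law.

**Theorem 4.** *Let $n\ge4\kappa$, $1\le k\le n^A$ and $\sqrt{2/n}\le\delta\le1$. There are a design with leverages at most $h$, a matrix $M$ satisfying assumption 3), and an error law satisfying assumption 1), such that every estimator satisfies*
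$$\sup_\beta\mathrm{Prob}_\beta\Big(\max_i\frac{|\widetilde\gamma_i-\gamma_i|}{\sigma\tau_i}\ge c\big(\sqrt{\log2k}+\Delta\big)\Big)\ge\frac14.$$

So theorem 1 gives the minimax rate over designs with leverages at most $h$. The designs in the proof have equal singular values, so (10) is sharp as well.

Theorem 4 excludes regions of Gaussian width, for $\alpha<1/4$, once $\Delta/\sqrt{\log2k}\to\infty$. With enough combinations, failure begins earlier, exactly where (11) stops holding.

**Theorem 5.** *Fix $0<\alpha<1$.*

1. *Let $A_0>1-2/q$ and $\liminf\delta_nn^{1/q}\sqrt{\log n}>0$. For large $n$ there are designs with leverages at most $h$, matrices $M$ with at most $n^{A_0}$ rows and weights at most $\delta_n$, and error laws satisfying assumption 1), such that every sequence of estimators satisfies*
$$\limsup_{n\to\infty}\ \inf_\beta\mathrm{Prob}_\beta\Big(\max_i\frac{|\widetilde\gamma_i-\gamma_i|}{\sigma\tau_i}\le c_{1-\alpha}\Big)<1-\alpha.\tag{12}$$
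2. *For the least squares estimator, part 1 holds with $q$ replaced by $m$.*

*Both parts also hold along subsequences.*

Theorems 2 and 5 give the characterization stated in the introduction. For least squares, apply theorem 2 with $\kappa=1$.

**Corollary 2.** *Consider all models with leverages at most $h$ that satisfy assumptions 1) and 3) with $\delta=\delta_n\geq n^{-1/2}$. There are estimators for which the intervals $\widetilde\gamma_i\pm\sigma\tau_ic_{1-\alpha}$ have simultaneous coverage tending to $1-\alpha$, uniformly over these models, if and only if*
$$\delta_n=o\big(n^{-1/(m\lceil1/(2h)\rceil)}\log^{-1/2}n\big).$$
*Least squares has this property if and only if $\delta_n=o(n^{-1/m}\log^{-1/2}n)$.*

## 7 Conclusion

For designs with leverages at most $h$, the best simultaneous inference is governed by $m\lceil1/(2h)\rceil$ moments, while least squares is governed by $m$. This determines how far the polynomial factor and the mixing condition of [1] can be improved over that class.

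Two limitations remain. If $k$ is restricted to be at most $n^{1-2/q+o(1)}$, the minimax rate is still exact, but theorems 2 and 4 locate the threshold for Gaussian width only within a factor $\log2k$ in $\Delta$. Also, although (7) takes polynomial time for fixed $K$, the degree is large, and we make no claim about its practical performance.

## Appendix A: Proofs of the upper bounds

**Proof of lemma 3.** The truncation follows the usual Fuk–Nagaev argument. From (8) and $E\epsilon_l=0$,
$$\sum_l(\pi_{il}/s)^m\le2^m\mu,\qquad \sum_l\pi_{il}|Ee_{il}|\le Bs\sum_l(\pi_{il}/s)^m\le Cs.\tag{13}$$
We define three events.

*Each combination has few large errors.* Let $L_i=\{l:\pi_{il}|\epsilon_l|>s\}$, and let $\mathcal E_1$ be the event that $|L_i|\le K$ for all $i$. By independence, Markov's inequality and (13),
$$\mathrm{Prob}(\mathcal E_1^c)\le\sum_i\Big(\sum_l\mathrm{Prob}(l\in L_i)\Big)^{K+1}\le Ck\mu^K.$$

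*Large errors do not cluster.* Let $\bar\pi_l=\max_i\pi_{il}$. Let $\mathcal E_2$ be the event that no connected set of $2\kappa-1$ vertices contains $\kappa$ rows with $\bar\pi_l|\epsilon_l|>t$. For a given set $J$ of $\kappa$ rows, the probability that all of them satisfy this inequality is at most
$$B^\kappa t^{-q}\prod_{l\in J}\bar\pi_l^m\le B^\kappa t^{-q}\sum_{l\in J}\bar\pi_l^q.$$
The graph has bounded degree, so each vertex lies in at most $C$ connected sets of size $2\kappa-1$. By (8),
$$\sum_l\bar\pi_l^q\le\min\{n(2\delta)^q,\ 4k(2\delta)^{q-2}\}=(2\Delta)^q.$$
Hence $\mathrm{Prob}(\mathcal E_2^c)\le C(\Delta/t)^q$.

*Truncated errors have small fitted values.* Write $e_i=(e_{il})_{l\le n}$ and consider
$$\pi_{il}(He_i)_l=\sum_{l'}\pi_{il}H_{ll'}e_{il'}.$$
By (8), the summands are bounded by $2s$. The variance is at most $\pi_{il}^2$, and by (8) and (13) the mean is at most $Cs$ in absolute value.

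For independent centered summands bounded by $b$ with total variance at most $v$, Bennett's inequality bounds the probability of a deviation larger than $x$ by $2\{ev/(bx)\}^{x/b}$. Taking $b=4s$ and $x=2mKs$ gives
$$\mathrm{Prob}\big(\pi_{il}|(He_i)_l|>Cs\big)\le2(\pi_{il}/s)^{mK}.$$
Let $\mathcal E_3$ be the event that $\pi_{il}|(He_i)_l|\le Cs$ for all $i,l$. Summing and using (13) gives $\mathrm{Prob}(\mathcal E_3^c)\le Ck\mu^K$.

Now suppose all three events occur, and fix $i$. The set $S_i=\{l:\pi_{il}|\epsilon_l|>t\}\subset L_i$ is admissible by $\mathcal E_1$ and $\mathcal E_2$. Let $U=S_i\cup S'$ for any admissible $S'$. Since $w_i^U$ vanishes on $U$,
$$\frac{\widehat\gamma_i^U-\gamma_i}{\tau_i}=w_i^Te_i-\sum_{l\in U}z_{il}^U\{e_{il}-(He_i)_l\}+\sum_{l\in L_i\setminus U}w_{il}^U\epsilon_l.$$
The first term is within $Cs$ of $\xi_i$ by (13). The second has absolute value at most $Cs$ by lemma 2 and $\mathcal E_3$. The third has at most $K$ summands, each bounded by $Ct$ because $l\notin S_i$. Therefore
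$$\big|(\widehat\gamma_i^{S_i\cup S'}-\gamma_i)/\tau_i-\xi_i\big|\le Ct\quad\text{for every admissible }S'.$$
Choosing $S=S_i$ in the minimum in (7) gives $(\widehat\gamma_i-\gamma_i)/\tau_i\le\xi_i+Ct$. For each $S$, choosing $S'=S_i$ in the maximum gives $(\widehat\gamma_i-\gamma_i)/\tau_i\ge\xi_i-Ct$. ∎

**Proof of theorem 1.** The estimator is scale equivariant, so take $\sigma=1$. Put $T=N^{1/q}\ge1$. Then $\Delta=\delta T$ and $k\le N^A=T^{qA}$. Define
$$s_0=(\delta\sqrt T)^{1-2/m}=\Delta^{1-2/m}T^{-(m-2)/(2m)}.\tag{14}$$
By (5),
$$\mu_0=\delta^{m-2}s_0^{-m}=T^{-(m-2)/2}\le1,\qquad k\mu_0^K\le1/T.\tag{15}$$

Apply lemma 3 with $s=xs_0$ and $t=x(1+\Delta)\ge s$, where $x\ge1$. The right side of (9) is at most $Cx^{-q}+Cx^{-mK}$. Fix $x$ so that this is at most $\alpha/2$.

Each $\xi_i$ has variance at most 1 and summands bounded by $2s$. By Bernstein's inequality and a union bound, with probability at least $1-\alpha/2$,
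$$\max_i|\xi_i|\le C\big(\sqrt{\log2k}+s_0\log2k\big).$$
Since $\log2k\le C\log2T$, (14) gives $s_0\log2k\le C\Delta^{1-2/m}\le C(1+\Delta)$. The result follows. ∎

**Proof of theorem 2.** Again take $\sigma=1$. We have $N\ge\delta^{-2}\ge n^{2a}$ and $\Delta\to0$. Hence $T\to\infty$ and, by (14), $s_0=O(n^{-c})$. Apply lemma 3 with
$$s=s_0,\qquad t=\max\{s_0,\ \Delta^{1/2}\log^{-1/4}(2k)\}.$$
By (11), $\Delta/t\to0$ and $t\sqrt{\log2k}\to0$. Together with (15), this gives
$$\max_i|(\widehat\gamma_i-\gamma_i)/\tau_i-\xi_i|=o_p(\log^{-1/2}2k).\tag{16}$$

Truncation changes $\epsilon_l$ only if $|\epsilon_l|>s_0/(2\delta)$. Thus for all $i,j,l$,
$$|\mathrm{Cov}(e_{il},e_{jl})-1|\le2E\epsilon_1^2\mathbf 1\{|\epsilon_1|>s_0/(2\delta)\}\le C(\delta/s_0)^{m-2}=C\mu_0s_0^2.$$
Since $\sum_l|w_{il}w_{jl}|\le1$, we get $|\mathrm{Cov}(\xi_i,\xi_j)-w_i^Tw_j|\le Cs_0^2$.

Part 2 of lemma 4, with $b=2s_0$ and $v=Cs_0^2$, shows that the distribution function of $\max_i|\xi_i|$ differs uniformly from $G$ by $o(1)$. Part 1 and (16) transfer this to the estimator. ∎

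**Proof of theorem 3.** The function $G$ is continuous, and $c_{1-\alpha}\le\sqrt{2\log(2k/\alpha)}$. So $(\widehat\sigma/\sigma)c_{1-\alpha}=c_{1-\alpha}+o_p(\log^{-1/2}2k)$. The coverage statement follows from theorem 2 and part 1 of lemma 4.

For the variance estimator, take $\sigma=1$. The off-diagonal part of $\epsilon^T(I-H)\epsilon/(n-r)$ has mean 0 and variance at most $2/(n-r)$. The diagonal part is $\sum_la_l\epsilon_l^2$, where $0\le a_l\le1/(n-r)$ and $\sum_la_l=1$.

The von Bahr–Esseen inequality [16] states that $E|\sum V_l|^u\le2\sum E|V_l|^u$ for independent centered $V_l$ and $1\le u\le2$. With $u=\min(m/2,2)>1$, it gives
$$E\Big|\sum_la_l(\epsilon_l^2-1)\Big|^u\le C(n-r)^{1-u}.$$
Hence $\widehat\sigma^2=1+O_p(n^{-c})$, which suffices because $k\le n^A$. ∎

## Appendix B: Proofs of the lower bounds

All designs below are one-way layouts, padded with zero rows to have $n$ rows. Every group has at least $2\kappa$ rows, so the leverages are at most $1/(2\kappa)\le h$.

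*The error law.* For $R\ge1$, let $F_R$ be the law of $Z+J$. Here $Z\sim N(0,1)$, and $J$ is independent of $Z$, equals each of $\pm R$ with probability $\varpi=bR^{-m}$, and is 0 otherwise. Fix $0<b\le1/4$ so small that
$$(E|Z|^m)^{1/m}+(2b)^{1/m}\le B^{1/m}.$$
Then $\sigma^2=1+2bR^{2-m}\in[1,2]$, and $F_R$ satisfies assumption 1).

*Ties.* Call a group *small* if it has exactly $2\kappa$ rows. Give the means $\beta_j$ of the small groups independent uniform priors on $\{0,R\}$. Reveal the normal parts of their errors, which can only help the statistician. The values $\beta_j+J_l$ are then observed.

Say that a group is *tied* if its first $\kappa$ values equal $R$ and its last $\kappa$ equal 0. Under either value of $\beta_j$, a tie has probability
$$\varpi^\kappa(1-2\varpi)^\kappa\ge(b/2)^\kappa R^{-q}.\tag{17}$$
Ties in different groups are independent. Given the revealed data, the $\beta_j$ are independent, and the mean of a tied group is still uniform on $\{0,R\}$.

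**Proof of theorem 4.** Use $g$ small groups, where $g$ is the largest power of 2 not exceeding $n/(2\kappa)$. Then $g>n/(4\kappa)$. We give one example for each term of the rate, and choose the example with the larger bound.

*The term $\sqrt{\log2k}$.* Take standard normal errors. Let $M$ consist of $k'=\min(k,g)$ rows of a $g\times g$ Hadamard matrix, multiplied by $\sqrt{2\kappa/g}$. Then $\tau_i=1$, and the $w_i$ are orthonormal with entries bounded by $(2\kappa g)^{-1/2}\le\delta$.

Under independent $N(0,V)$ priors on the group means, the $\gamma_i$ are a posteriori independent normal variables, with variances tending to 1 as $V\to\infty$. So every estimator satisfies
$$\inf_\beta\mathrm{Prob}_\beta\Big(\max_i|\widetilde\gamma_i-\gamma_i|<x\Big)\le\mathrm{Prob}(|Z|\le x)^{k'}.$$
As $k\le n^A$, we have $\log2k'\ge c\log2k$. The right side is therefore at most $3/4$ when $x$ is a small multiple of $\sqrt{\log2k}$.

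*The term $\Delta$.* Let $d=\lceil1/(2\kappa\delta^2)\rceil$, so that $d\le g$ and $d\le2\delta^{-2}$. Form $\min(k,\lfloor g/d\rfloor)$ disjoint blocks of $d$ groups. Together they contain at least $\min(kd,g/2)\ge N/(8\kappa)$ groups. Let
$$\gamma_i=\sqrt{2\kappa/d}\sum_{j\in\text{block }i}\beta_j.$$
Then $\tau_i=1$, the nonzero weights equal $(2\kappa d)^{-1/2}\le\delta$, and $\sqrt{2\kappa/d}\ge\delta$.

Put $R=c_1N^{1/q}$, with $c_1$ so small that $(b/2)^\kappa c_1^{-q}\ge8\kappa$. If $R<1$, then $\Delta<1/c_1$ and the first example suffices. Otherwise use $F_R$. By (17), the blocks contain a tied group with probability at least $1-e^{-1}>1/2$.

On that event, condition also on the means of all groups except the first tied one in the blocks. One of the $\gamma_i$ then has two equally likely values at distance at least $\delta R=c_1\Delta$. Every estimator therefore has error at least $c_1\Delta/2$ with probability at least $1/4$ under the prior. Since $\sigma^2\le2$, the theorem follows. ∎

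**Proof of theorem 5.** We pair each of many nearly normal coordinates with each of many coordinates of small variance. A rare large error then shifts the entire maximum. This pairing is used for lower bounds on sums in [7]. Here we combine it with ties to obtain a bound for all estimators.

*Construction for part 1.* For some $c_1>0$ and all large $n$,
$$\delta:=c_1n^{-1/q}\log^{-1/2}n\le\delta_n.$$
Fix $\nu>0$ with $\nu<\min(2/q,1-2/q)$ and $1-2/q+2\nu\le A_0$. Set
$$n_1=\lceil\delta^{-2}\rceil,\qquad k_1=\lfloor n^\nu\rfloor,\qquad d=\lfloor n^{2/q-\nu}\rfloor,\qquad k_2=\lfloor n/(4\kappa d)\rfloor.$$
The design has $k_1$ large groups of $n_1$ rows, with means $\psi_u$. It also has $k_2$ blocks of $d$ small groups, with means $\beta_j$. The large groups use $o(n)$ rows, and the small groups use at most $n/2$.

The $k_1k_2\le n^{A_0}$ targets are
$$\gamma_{uv}=\sqrt{n_1}\,\psi_u+2\kappa\delta\sum_{j\in\text{block }v}\beta_j.$$
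Their unnormalized least squares weights are $n_1^{-1/2}$ on large group $u$ and $\delta$ on block $v$. So all $\tau_{uv}$ equal $\tau=(1+\rho^2)^{1/2}$, where $\rho^2=2\kappa d\delta^2=O(n^{-\nu})$, and the normalized weights are at most $\delta$. Use the law $F_R$ with $R=n^{1/q}$. Then $\sigma=1+O(n^{-c})$.

*The width of the region.* Let $\ell_n=\sigma\tau c_{1-\alpha}$ and $P(x)=\mathrm{Prob}(|Z|\le x)$. The function $G$ is the distribution function of $\max_{u,v}|Z_u+\rho Z_v'|/\tau$, where the $Z_u,Z'_v$ are independent standard normal variables. Both $\rho\max_v|Z_v'|$ and $(\sigma-1)\tau c_{1-\alpha}$ are $o_p(\log^{-1/2}n)$. Part 1 of lemma 4 therefore gives $P(\ell_n)^{k_1}\to1-\alpha$. Consequently
$$k_1\{1-P(\ell_n)\}\to-\log(1-\alpha),\qquad \ell_n\sim\sqrt{2\nu\log n}.$$

For $0\le x\le\ell_n$, shifting the normal density gives
$$1-P(\ell_n-x)\ge e^{x\ell_n-x^2/2}\{1-P(\ell_n)\}.$$
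Hence, for every fixed $c_2>0$,
$$\limsup_n\ P(\ell_n)^{k_1/2}\,P\big(\ell_n-c_2\log^{-1/2}n\big)^{k_1/2}<1-\alpha.\tag{18}$$

*Coverage.* Treat the small groups as described at the start of this appendix. Give the $\psi_u$ independent $N(0,V)$ priors, and reveal the $J$ parts of the errors in the large groups. Given the revealed data and all $\beta_j$, the variables $\sqrt{n_1}\psi_u$ are independent and normal. For each $n$ we let $V\to\infty$, so that their variances tend to 1; the bounds below refer to this limit.

Coverage confines each $\sqrt{n_1}\psi_u$ to an interval of length at most $2\ell_n$, determined by the conditioning variables. So the conditional coverage is always at most $P(\ell_n)^{k_1}$.

There are $(1+o(1))n/(4\kappa)$ small groups. By (17), a tie occurs with probability at least a constant $p_0>0$. On this event, let $v_1$ be the block of the first tied group, and let $v_0$ be the first block other than $v_1$. Condition on the means of all other small groups. The difference $\gamma_{uv_1}-\gamma_{uv_0}$ does not depend on $u$. It has two equally likely values at distance
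$$D_n=2\kappa\delta R=2\kappa c_1\log^{-1/2}n.$$

For each $u$, the estimate $\widetilde\gamma_{uv_1}-\widetilde\gamma_{uv_0}$ is at distance at least $D_n/2$ from one of these values. So one of the two values is missed by at least $D_n/2$ for at least $k_1/2$ indices $u$. Suppose that value is the true one. For each such $u$, covering both $\gamma_{uv_1}$ and $\gamma_{uv_0}$ confines $\sqrt{n_1}\psi_u$ to an interval of length at most $2\ell_n-D_n/2$.

Thus the coverage averaged over the prior is at most
$$\Big(1-\frac{p_0}2\Big)P(\ell_n)^{k_1}+\frac{p_0}2P(\ell_n)^{k_1/2}P(\ell_n-D_n/4)^{k_1/2}.$$
By (18), its limit superior is less than $1-\alpha$. This proves (12).

*Part 2.* Use the same construction with $m$ in place of $q$, keeping $2\kappa$ rows in each small group. Now $\varpi=b/n$, and (18) holds as before.

The least squares error for $\gamma_{uv}$ is $Z_u+a_u+f_v$. Here $Z_u\sim N(0,1)$ comes from the normal parts in large group $u$, $a_u$ comes from its $J$ parts, and $f_v=\delta\sum_l\epsilon_l$, summed over the rows of block $v$. Given all $a_u$ and $f_v$, coverage confines each $Z_u$ to an interval of length at most $2\ell_n-(\max_vf_v-\min_vf_v)$.

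With probability bounded away from zero, exactly one row of the small groups has $J\ne0$. The normal parts of the $f_v$ are uniformly $O_p(\rho\sqrt{\log n})=o_p(\delta R)$. So, with probability bounded away from zero,
$$\max_vf_v-\min_vf_v\ge\delta R/2=(c_1/2)\log^{-1/2}n.$$
On this event the conditional coverage is at most $P(\ell_n-\delta R/4)^{k_1}$, and otherwise it is at most $P(\ell_n)^{k_1}$. Inequality (18) again gives (12).

Both constructions are made separately for each $n$, so they apply along any subsequence. ∎
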